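\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\PV}{\mathop{\rm PV}}
\begin{document}

\title{How many levels near a soft edge obey the Airy law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare, in total variation, the $k$ largest unfolded eigenvalues of an $N$-level $\beta$-ensemble with the first $k$ points of the Airy$_\beta$ process, for any fixed $\beta>0$. For smooth non-critical one-cut potentials and $k\ge\log^2N$, the distance is $O((k/N)^{1/3})$. If such a potential is analytic, the distance tends to zero if and only if $k=o(N)$. For H\"older continuous confining potentials that are smooth and non-critical only near the rightmost edge, with no outliers beyond it, the upper bound holds with an extra factor $\log^2N$. With the customary linear scaling the exact range is $k=o(N^{2/5})$, provided the unfolding has nonzero curvature at the edge.
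\end{abstract}
\maketitle

\section{Introduction}

The eigenvalues $\lambda_1>\dots>\lambda_N$ of an invariant random-matrix model with confinement potential $V$ have the density
\begin{equation}\label{gas}
P(\lambda)=\frac1{Z_N}\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_ie^{-\theta NV(\lambda_i)},\qquad\theta=\beta/2 .
\end{equation}
Unitary symmetry corresponds to $\beta=2$; we allow any fixed $\beta>0$. For $V=x^2/2$ and each fixed $k$, Ram\'{\i}rez, Rider and Vir\'ag \cite{RRV} proved that $(N^{2/3}(\lambda_i-2))_{i\le k}$ converges in law to the first $k$ points $a_1>\dots>a_k$ of the Airy$_\beta$ process. For $\beta=2$ this is the determinantal process with the Airy kernel.

Kanzieper and Freilikher \cite{KF} derived the Airy kernel for quartic and sextic confinement and suggested that it is universal. This has been confirmed for polynomial and analytic potentials \cite{DKMVZ,DG} and for potentials of finite smoothness \cite{MM}. It has also been extended to general $\beta$ \cite{KRV,BEY,BFG} and to several cuts \cite{Bek}. Recent work includes a characterization of the limit by loop equations \cite{BH} and sharp operator approximations \cite{Kwak}.

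Some estimates reach beyond a fixed number of levels. For $\beta=2$ there are global kernel asymptotics for analytic potentials \cite{KSSV}, and Wasserstein bounds for counting functions of the classical ensembles \cite{CT}. Closest to our work is that of Bekerman, Figalli and Guionnet \cite{BFG}. They transport one smooth one-cut ensemble onto another of the same size, up to a small error in total variation, by a map whose components depend on all the levels. They deduce a comparison of the extreme levels against Lipschitz test functions.

We ask how large $k$ can be if \emph{no} statistic of the top $k$ levels is to distinguish them from Airy points. To state the answer, let $V$ be continuous, with $V(x)\ge(2+c)\log|x|$ for large $|x|$. Let $\mu$ be its equilibrium measure and $u(z)=\int\log|z-y|\,d\mu(y)$. Add a constant to $V$ so that $\varphi=V-2u$ is nonnegative and vanishes on the support of $\mu$. Let $b$ be the rightmost point of the support. We use two sets of hypotheses, with positive constants $c,\delta$.

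\medskip\noindent
{\bf(A)} \emph{Regular edge.} $V$ is locally H\"older continuous, $\varphi\ge c\log|x|$ for large $|x|$, and $\varphi\ge c$ on $[b+\delta,\infty)$. On $J=[b-\delta,b+\delta]$ the potential is $C^\infty$, and for some $g\in C^\infty(J)$ with $g\ge c$,
\[
\frac{d\mu}{dx}=\frac{g(x)}\pi\sqrt{b-x}\quad(x<b),\qquad\varphi'(x)=2g(x)\sqrt{x-b}\quad(x>b).
\]

\noindent
{\bf(B)} \emph{Smooth, one cut.} In addition, the support is an interval $[b_-,b]$, $V$ is $C^\infty$ on a compact interval $I$ containing it in its interior, and $\varphi\ge c$ off $I$. With $\omega=|(x-b_-)(x-b)|^{1/2}$, we have $d\mu/dx=h\omega/\pi$ on the support and $|\varphi'|=2h\omega$ on the rest of $I$, where $h\in C^\infty(I)$ and $h\ge c$.
\medskip

The potential may depend on $N$, provided that the intervals, constants, H\"older bounds and bounds on each derivative of $V,g,h$ do not. The implied constants in $\lesssim$ and $O(\cdot)$ depend on these data and on $\beta$.

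The \emph{unfolding} converts the density of $N\mu$ into $\sqrt{|s|}/\pi$:
\begin{equation}\label{U}
U(x)=-\Bigl[\tfrac{3\pi}2N\mu(x,\infty)\Bigr]^{2/3}\quad(x\le b),\qquad
U(x)=\Bigl[\tfrac34N\varphi(x)\Bigr]^{2/3}\quad(x\ge b).
\end{equation}
It is smooth and increasing on $J$, with $U'(b)=(Ng(b))^{2/3}$. The unfolded levels $U(\lambda_i)$ are unaffected by increasing affine changes of $x$. Let $d_N(k)$ be the total variation distance between the laws of $(U(\lambda_i))_{i\le k}$ and $(a_i)_{i\le k}$. Define $d_N^{\rm lin}(k)$ in the same way, with $U'(b)(x-b)$ in place of $U(x)$.

\begin{theorem}\label{T1}
Let $\beta>0$, $N\ge2$, $1\le k\le N$, and $\varepsilon=[(k+\log^2N)/N]^{1/3}$. Then
\[
d_N(k)\lesssim\varepsilon\quad\text{under (B)},\qquad d_N(k)\lesssim\varepsilon\log^2N\quad\text{under (A)}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $\beta>0$ and $1\le k=k_N\le N$.

(a) If (B) holds and $V$ converges uniformly on $I$ to a real-analytic function, then $d_N(k)\to0$ if and only if $k=o(N)$.

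(b) Under (A), $d_N^{\rm lin}(k)\to0$ if $k=o(N^{2/5})$. The converse holds if $|U''(b)/U'(b)|$ is bounded away from zero.

(c) For $V=x^2/2$ and $\beta\ne2$, $\liminf_Nd_N(\lfloor\alpha N\rfloor)\gtrsim\alpha^{1/3}$ for small $\alpha>0$. Hence the exponent in Theorem~\ref{T1} cannot be raised in general.
\end{theorem}

A fixed weight $e^{-W}$, with $W$ a polynomial of positive even degree and positive leading coefficient, satisfies (B) for large $N$ after an affine rescaling \cite{DKMVZ}. The rescaled potential tends to a monomial. For a monomial, $h$ has nonnegative coefficients, so $U''(b)>0$. Both thresholds, $N$ and $N^{2/5}$, are therefore exact for all these weights, including the two of Ref.~\cite{KF}. For example, for $\beta=2$ and the weight $e^{-x^4}$,
\[
U(D\cos\vartheta)=-\Bigl[\tfrac{3N}2\bigl(\vartheta-\tfrac13\sin2\vartheta-\tfrac1{12}\sin4\vartheta\bigr)\Bigr]^{2/3},\qquad D=2(N/12)^{1/4},
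\]
and the tangent at the edge is the scaling $(18D^5)^{1/3}(x-D)$ of Ref.~\cite{KF}. Hypothesis (A) gives the range $k=o(N/\log^6N)$. It admits several cuts, critical points away from $b$, and $V=|x|^\alpha$ for every $\alpha>0$.

We compare two one-cut potentials at equal $N$ along the interpolation of Ref.~\cite{BFG}; see also Ref.~\cite{Shch}. To change $N$, or to change $V$ far from the edge, we condition on the lower levels, as Bourgade, Erd\H os and Yau do \cite{BEY}. The new step is to enclose the conditional law between two barriers in the likelihood-ratio order. This order controls total variation, and a suitable shape of the barriers avoids any loss of logarithms under (B).

\section{Level rigidity and small displacements}

Throughout, $N$ is large and $f[x,y]=(f(x)-f(y))/(x-y)$. Let $X$ be the counting measure of the levels minus $N\mu$. Put $F(x)=X((x,\infty))$, so that $X(f)=\int f\,dX=\int f'F\,dx$.

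The first lemma combines Ameur's use of random Lagrange polynomials \cite{Ameur} with a discrepancy argument familiar for Fekete points \cite{AB}.

\begin{lemma}\label{rig}
Assume (A). For each $q>0$ there is $C$ such that, with probability at least $1-N^{-q}$,
\begin{equation}\label{rigid}
\max_i|\lambda_i|\le C,\qquad\max_iN\varphi(\lambda_i)\le C\log N,\qquad\sup_x|F(x)|\le C\log^2N .
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha<1$ be a H\"older exponent of $V$ on a large interval. For $x$ in the support and real $|t|\le1$,
\[
2u(x+t)\le V(x+t)\le2u(x)+C|t|^\alpha .
\]
The maximum principle gives $u(z+t)-u(z)\lesssim|t|^\alpha$ on $\mathbb C$, and the Poisson formula then shows that $u$ is $\alpha$-H\"older on $\mathbb C$. By Jensen's formula, intervals of length $t$ have $\mu$-mass $O(t^\alpha)$.

For a polynomial $f$ of degree less than $N$, the maximum of $|f|e^{-Nu}$ on $\mathbb C$ is attained at a point $x_0$ of the support. Hence $|f|\lesssim|f(x_0)|$ within distance $N^{-1/\alpha}$ of $x_0$. By Cauchy's estimate, $|f|\ge|f(x_0)|/2$ within distance $cN^{-1/\alpha}$. It follows that
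\begin{equation}\label{nik}
\sup_{\mathbb C}|f|e^{-Nu}\le N^C\Bigl(\int|f|^\beta e^{-\theta NV}dx\Bigr)^{1/\beta}.
\end{equation}

Label the levels at random, and put $p(z)=\prod_j(z-\lambda_j)$ and $p_i(z)=p(z)/[(z-\lambda_i)p'(\lambda_i)]$. Multiplying the joint density by $|p_i(x)|^\beta e^{-\theta N(V(x)-V(\lambda_i))}$ replaces $\lambda_i$ by $x$. Therefore
\[
\E\Bigl[\frac{e^{\theta NV(\lambda_i)}}{1+\lambda_i^2}\int|p_i|^\beta e^{-\theta NV}dx\Bigr]=\pi .
\]
By Markov's inequality and Eq.~\eqref{nik}, with probability at least $1-N^{-q}$, for all $i$ and $z$,
\begin{equation}\label{lag}
|p_i(z)|\le N^C(1+\lambda_i^2)^{1/\beta}e^{N(u(z)-u(\lambda_i))-N\varphi(\lambda_i)/2}.
\end{equation}
Taking $z=\lambda_i$ proves the first two assertions.

Let $\Pi(z)=\int\log(z-y)\,dX(y)$, so that $\mathrm{Re}\,\Pi=\log|p|-Nu$. This real part vanishes at infinity and attains its maximum $M\ge0$ on the support. At the maximizing point, Eq.~\eqref{lag} gives
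\[
\log|p'(\lambda_i)|-Nu(\lambda_i)\ge M-C\log N .
\]
Equation~\eqref{lag} and Cauchy's estimate also give $|p_i|\ge1/2$ on the disk $|z-\lambda_i|\le r=N^{-A}$, for $A$ large. Thus $\mathrm{Re}\,\Pi\ge M-C\log N$ on the boundaries of these disks. By superharmonicity this holds everywhere outside the disks, including at infinity. Hence $|\mathrm{Re}\,\Pi|\lesssim\log N$ there.

Consequently $|\Pi'(z)|\lesssim\log N/\mathrm{Im}\,z$ for $\mathrm{Im}\,z\ge2r$. Since $\Pi=O(1)$ for $\mathrm{Im}\,z\ge N$, we get $|\mathrm{Im}\,\Pi(x+2ir)|\lesssim\log^2N$. Now $\pi^{-1}\mathrm{Im}\,\Pi(x+2ir)$ is the convolution of $F$ with a Poisson kernel of mass $O(1/N)$ outside $[-Nr,Nr]$. Both terms of $F$ are monotone, and for $A$ large an interval of length $2Nr$ has $N\mu$-mass $O(1)$. The bound on $F$ follows.
\end{proof}

By a \emph{gas} we mean a law of the form \eqref{gas} on an interval, with a one-level weight $e^{-W}$. Let $\dist_k$ denote the total variation distance between the laws of the top $k$ levels. It increases with $k$ and is at most one. In proving bounds of order $\varepsilon$ we may therefore assume $\log^2N\le k\le c_0N$, with $c_0$ small.

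For a smooth $\psi$ supported where $W$ is smooth, away from the ends of the interval, put $L_\psi=\sum_i\psi(\lambda_i)\partial_i$ and
\[
D_\psi=\sum_i\psi'(\lambda_i)+\beta\sum_{i<j}\psi[\lambda_i,\lambda_j]-\sum_iW'(\lambda_i)\psi(\lambda_i).
\]
Integration by parts gives
\begin{equation}\label{ibp}
\E[\Phi D_\psi]=-\E[L_\psi\Phi].
\end{equation}
Taking $\Phi=D_\psi$ and using $\E D_{\psi\psi'}=0$, we obtain
\begin{equation}\label{hess}
\E D_\psi^2=\E\Bigl[\sum_i\psi'(\lambda_i)^2+\beta\sum_{i<j}\psi[\lambda_i,\lambda_j]^2+\sum_iW''(\lambda_i)\psi(\lambda_i)^2\Bigr].
\end{equation}

Call a gas with $O(N)$ levels \emph{edge-regular} if $W$ is smooth on $J$, $|W''|\lesssim N$ there, and, with probability $1-O(N^{-50})$, $\lambda_1<b+\delta/2$ and $|F|\lesssim\log^2N$ on $J$. For such a gas take $\ell=C_0\varepsilon^2$, with $C_0$ large. The event
\[
\Omega=\{b-\ell<\lambda_k,\ \lambda_1<b+\delta/2\}
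\]
then has probability $1-O(N^{-50})$. Fix a cutoff $\chi$ equal to one on $[b-\ell,b+\delta/2]$ and supported in $(b-2\ell,b+\delta)\subset J$, with $|\chi^{(j)}|\lesssim\ell^{-j}$.

\begin{lemma}\label{move}
Consider an edge-regular gas.

(i) If $\psi$ is supported in $(b-2\ell,b+\delta)$ and $|\psi|+\ell|\psi'|\le A$, then $\|D_\psi\|_{L^2}\lesssim N\varepsilon A$.

(ii) If $T(x)=x+e(x)$ on $J$, with $e$ smooth and $\|e\|_{C^2(J)}\le A$, then applying $T$ to the top $k$ levels changes their law by $O(N\varepsilon A+N^{-50})$ in total variation.
\end{lemma}

\begin{proof}
(i) The exceptional event contributes negligibly to Eq.~\eqref{hess}. Outside it there are $O(Nt^{3/2})$ levels above $b-t$ for every $t\ge\ell$. A nonzero pair term involves one of the $O(k)$ levels above $b-2\ell$. If the other level is $y$, the term is $O(A^2/(\ell+(b-y)_+)^2)$. Dyadic summation gives
\[
\E D_\psi^2\lesssim A^2(kN\ell^{-1/2}+Nk)\lesssim(N\varepsilon A)^2 .
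\]

(ii) We may assume $N\varepsilon A\le1$, so that $A/\ell\lesssim1/k$. The maps $T_t=\mathrm{id}+t\chi e$, $0\le t\le1$, are then diffeomorphisms. On $\Omega$, the map $T_1$ agrees with $T$ at the top $k$ levels. By Eq.~\eqref{ibp},
\[
\frac d{dt}\E\Phi(T_t\lambda)=-\E[\Phi(T_t\lambda)D_{\psi_t}],\qquad\psi_t=\chi e/T_t' .
\]
Apply (i) to $\psi_t$ and take the supremum over smooth $\Phi$ with $|\Phi|\le1$.
\end{proof}

\section{One-cut confinement potentials}\label{one}

In this section (B) holds and we condition on all levels lying in $I$. Let $I_0$ be a slightly smaller interval, and shrink $\delta$ so that $J\subset I_0$. By Lemma~\ref{rig}, the probability that a level lies outside $I_0$ is smaller than any power of $N$.

Computing $V'=2u'+\varphi'$ from (B) gives, on $I$,
\begin{equation}\label{Vh}
V'(x)=(2x-b_--b)h(x)-\frac2\pi\int_{b_-}^bh[x,y]\,\omega(y)\,dy .
\end{equation}
Hence the operator $\Xi\psi(x)=2\int\psi[x,y]\,d\mu(y)-V'(x)\psi(x)$ can be written as
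\[
\Xi\psi=\frac2\pi\int_{b_-}^b(h\psi)[x,y]\,\omega(y)\,dy-(2x-b_--b)h\psi .
\]
Its inverse is classical (cf.\ Ref.~\cite{BFG}, Lemma~3.2) and can be checked on Chebyshev polynomials. With $\nu$ the arcsine law of $[b_-,b]$,
\begin{equation}\label{inv}
\psi_f(x)=-\frac1{2h(x)}\int f[x,y]\,d\nu(y)\quad\text{satisfies}\quad\Xi\psi_f=f-\nu(f).
\end{equation}
We multiply all vector fields by a cutoff equal to one on $I_0$ and zero near the ends of $I$.

Put $\kappa=2/\beta-1$. Expanding $D_\psi$ around $N\mu$ gives the loop equation
\begin{equation}\label{loop}
D_\psi/\theta=NX(\Xi\psi)+N\kappa\mu(\psi')+B(\psi),\qquad
B(\psi)=\iint\psi[x,y]\,dX\,dX+\kappa X(\psi').
\end{equation}
By Lemma~\ref{rig}, $B(\psi)=O(\|\psi\|_{C^3}\log^4N)$ in every $L^p$, $p<\infty$. In the same sense,
\begin{equation}\label{lin}
X(f)=\frac{D_{\psi_f}}{\theta N}+m(f)+O\Bigl(\|f\|_{C^4}\frac{\log^4N}N\Bigr),\qquad m(f)=-\kappa\mu(\psi_f').
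\end{equation}
Multiplying by $1$ or $X(f)$ and using Eq.~\eqref{ibp} yields
\begin{equation}\label{mom}
\E X(f)=m(f)+O(N^{-1/2}\|f\|_{C^4}),\qquad\mathrm{Var}\,X(f)=\sigma^2(f)+O(N^{-1/2}\|f\|_{C^4}^2),
\end{equation}
where $\sigma^2(f)=-\mu(\psi_ff')/\theta$. Multiplying by $e^{itX(f)}$ shows likewise that $X(f)$ is asymptotically normal with these parameters. This is Johansson's central limit theorem \cite{Joh}, with the uniformity we need.

The Chebyshev expansion gives the usual formula
\begin{equation}\label{var}
\sigma^2(f)=\frac1{\beta\pi^2}\int_{b_-}^b\!\int_{b_-}^bf'(x)f'(y)\log\Bigl|\frac{v(x)+v(y)}{v(x)-v(y)}\Bigr|\,dx\,dy,\qquad v(x)=\sqrt{\frac{b-x}{x-b_-}} .
\end{equation}
The logarithm here lies between $0$ and $\log(C/|x-y|)$. An integration by parts also gives
\begin{equation}\label{mean}
|m(f)|\lesssim\iint|f[x,y]|\,d\nu\,d\nu\lesssim\|f'\|_{L^1(I)} .
\end{equation}

We next show that smooth statistics are nearly independent of the top levels. Let $\mathcal F=\sigma(\lambda_1,\dots,\lambda_k)$ and $\|Y\|_*=\E|\E[Y|\mathcal F]-\E Y|$. Take $Y=1$ or $Y=X(f_2)$, and $\psi=\psi_{f_1}$. By Eq.~\eqref{ibp},
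\[
\E[\Phi\,(YD_\psi+L_\psi Y)]=-\E[YL_\psi\Phi].
\]
If $\Phi$ is a smooth function of the top $k$ levels, supported in $\Omega$, then $L_\psi\Phi=L_{\chi\psi}\Phi$. Thus, on $\Omega$, replacing $\psi$ by $\chi\psi$ does not change $\E[YD_\psi+L_\psi Y|\mathcal F]$. All the variables are bounded by $O(N^3)$ times norms of $f_1,f_2$, so the complement of $\Omega$ is negligible.

For $Y=1$, Lemma~\ref{move}(i) and Eq.~\eqref{lin} now give $\|X(f_1)\|_*\lesssim\varepsilon\|f_1\|_{C^4}$. For $Y=X(f_2)$ we use three more facts:
\begin{itemize}
\item $\|Y\|_{L^2}\lesssim\|f_2\|_{C^4}$, by Eq.~\eqref{mom};
\item the sum $L_{\chi\psi}Y$ has on average $O(k)=O(N\varepsilon)$ nonzero terms;
\item $L_\psi Y/N=\mu(\psi f_2')+X(\psi f_2')/N$.
\end{itemize}
Together with the Cauchy--Schwarz inequality, they give
\[
\|X(f_1)X(f_2)\|_*\lesssim\varepsilon\|f_1\|_{C^4}\|f_2\|_{C^4}.
\]
Finally, write $\psi[x,y]=\int i\xi\widehat\psi(\xi)\int_0^1e^{i\xi(tx+(1-t)y)}dt\,d\xi$. If each derivative of $\psi$ is bounded uniformly in $N$, then $\widehat\psi$ decays rapidly, and we conclude that
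\begin{equation}\label{screen}
\|B(\psi)\|_*\lesssim\varepsilon .
\end{equation}

\begin{proposition}\label{P1}
For two potentials satisfying (B) and the same $N$, the laws of the top $k$ unfolded levels are within $O(\varepsilon)$ in total variation.
\end{proposition}

\begin{proof}
After an affine change the supports coincide. Then $V_t=(1-t)V_0+tV_1$ satisfies (B) uniformly, with $\mu_t,\varphi_t,h_t$ affine in $t$. Let a dot denote $\partial_t$, and define
\[
\psi_t(x)=-\frac1{h_t(x)\omega(x)}\int_b^x\dot h\,\omega\,dy .
\]
This function is smooth at $b$. It is smooth at $b_-$ too, since $\dot\mu$ has mass zero. By construction $\dot\mu=-(\psi_t\mu_t)'$ and $\dot\varphi+\psi_t\varphi_t'=0$. Hence the flow $T_t$ of $\psi_t$ satisfies $U_t\circ T_t=U_0$ near the support.

Differentiating $\varphi_t=V_t-2u_t$ gives $\dot\varphi+\psi_t\varphi_t'=\dot V-\Xi_t\psi_t$, so $\Xi_t\psi_t=\dot V$ on $I_0$. By Eq.~\eqref{loop}, when all levels are in $I_0$,
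\[
\partial_t\log P_t+D_{\psi_t}=\theta B(\psi_t)+\text{const}.
\]
The left side has mean zero. For a smooth function $\Phi$ of the top $k$ levels with $|\Phi|\le1$, Eq.~\eqref{screen} therefore gives
\[
\frac d{dt}\E_t\Phi(T_t^{-1}\lambda)=\E_t\bigl[\Phi(T_t^{-1}\lambda)(\partial_t\log P_t+D_{\psi_t})\bigr]=O(\varepsilon).
\]
Integrate over $t\in[0,1]$.
\end{proof}

\section{General confinement potentials}

We now compare ensembles that agree only near the edge. For two gases with equally many levels, on overlapping intervals, write $Q_1\preceq Q_2$ if each endpoint of the first interval is at most the corresponding endpoint of the second, and $W_1'\ge W_2'$ on the overlap.

\begin{lemma}\label{sand}
If $Q_1\preceq Q_2$, then $Q_2$ stochastically dominates $Q_1$. If $Q_1\preceq Q_2\preceq Q_3$, then $\dist_k(Q_1,Q_2)\le\dist_k(Q_1,Q_3)$.
\end{lemma}

\begin{proof}
Each factor $(\lambda_i-\lambda_j)_+^\beta$ is log-supermodular (cf.\ Ref.~\cite{BKM}). The densities therefore satisfy
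\[
q_1(x)q_2(x')\le q_1(x\wedge x')q_2(x\vee x').
\]
By Ref.~\cite{KR}, Sec.~2, this inequality implies stochastic domination and is inherited by marginals. For the marginals of the top $k$ levels, it shows that $q_2(x)>q_1(x)$ and $x'\ge x$ imply $q_2(x')\ge q_1(x')$. So the total variation distance is attained on the increasing set $S$ generated by $\{q_2>q_1\}$. It equals $Q_2(S)-Q_1(S)\le Q_3(S)-Q_1(S)$.
\end{proof}

\begin{proposition}\label{P2}
Let $P,\widetilde P$ be ensembles of sizes $N$ and $\widetilde N\in\{N,2N\}$ satisfying (A), with $N\mu=\widetilde N\widetilde\mu$ and $N\varphi=\widetilde N\widetilde\varphi$ on $J$. Then $\dist_k(P,\widetilde P)\lesssim\varepsilon\log^2N$. If both satisfy (B), then $\dist_k(P,\widetilde P)\lesssim\varepsilon$.
\end{proposition}

\begin{proof}
\emph{Step 1: conditioning.} Fix a small $\delta_0<\delta/5$. Choose $w=b-\delta_0+O(1/N)$ so that $L=N\mu(w,\infty)$ is an integer. Let $\mu_L$ be the restriction of $N\mu$ to $[w,b]$, and put $G(x)=\PV\int d\mu_L(z)/(x-z)$.

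Condition on $\lambda_1<b+\delta_0$, at negligible cost, and on the exterior levels $\lambda_j$, $j>L$. The top $L$ levels then form a gas $Q$ on $(\lambda_{L+1},b+\delta_0)$ with
\[
W(x)=\theta NV(x)-\beta\sum_{j>L}\log(x-\lambda_j).
\]
Apply Lemma~\ref{rig} with $q=100$. Call an exterior configuration \emph{good} if Eq.~\eqref{rigid} has conditional probability at least $1-N^{-50}$. Good configurations have probability $1-O(N^{-50})$. Define $\widetilde Q,\widetilde W$ in the same way, and fix a good configuration for each ensemble.

Write $s=x-w$. For $s>0$ the mean field
\[
W_0'(x)=\theta NV'(x)-\beta N\int_{z<w}\frac{d\mu(z)}{x-z}=\theta N\varphi'(x)+\beta G(x)
\]
is the same for both ensembles. For $0<s\le3\delta_0$ we have $\int_{z<w}(x-z)^{-2}d\mu\gtrsim\sqrt{\delta_0}/s$. Likewise $\sum_{j>L}(x-\lambda_j)^{-2}\gtrsim N/\sqrt{\delta_0}$ on the interval of $Q$. For small $\delta_0$ these terms dominate the contribution of $V''$, so
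\begin{equation}\label{conv}
W_0''\gtrsim N/s,\qquad W''\gtrsim N .
\end{equation}
From now on constants may depend on $\delta_0$.

Let $\gamma\in(0,1/4)$ be a small constant, chosen below, and put $\eta=(\log N)^{-3/\gamma}$. Define
\[
K=1+\sup_{w+\eta/2\le x\le b+\delta_0}s^{1+\gamma}\bigl(|W'-W_0'|+|\widetilde W'-W_0'|\bigr).
\]
The exterior levels and $N\mu|_{z<w}$ have equal mass, so $1/(x-w)$ may be subtracted from the kernel $1/(x-z)$ in $W'-W_0'$. On the event \eqref{rigid}, the conditions $j>L$ and $\lambda_j<w$ differ for only $O(\log^2N)$ levels, all within $O(\log^2N/N)$ of $w$. Hence
\begin{equation}\label{field}
W'(x)-W_0'(x)=-\beta\int_{-\infty}^w\frac{F(z)\,dz}{(x-z)^2}+O(N^{-1/2}),\qquad s\ge\eta/2 .
\end{equation}
In particular $K\lesssim\log^2N$. We shall prove that
\begin{equation}\label{goal}
\dist_k(Q,\widetilde Q)\lesssim K\varepsilon .
\end{equation}

\emph{Step 2: the barriers.} Let $\rho_0$ be smooth and nondecreasing, with $\rho_0(t)=1$ for $t\le1$ and $\rho_0(t)=t$ for $t\ge2$. With $C_1$ a large constant, set
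\[
\rho(x)=\eta\rho_0(s/\eta),\qquad e(x)=\frac{C_1K}N\rho(x)^{-\gamma},\qquad T_\pm(x)=x\pm e(x).
\]
Then $\|e\|_{C^3}\le N^{-1+o(1)}$. Define gases $Q_\pm$ on the images under $T_\pm$ of the interval of $Q$ by
\begin{equation}\label{bar}
W_\pm(T_\pm x)=W(x)+\beta\int\log T_\pm[x,z]\,d\mu_L(z).
\end{equation}
Differentiation shows that $R_\pm(x)=W_\pm'(T_\pm x)-W'(x)$ equals
\[
\Bigl(\frac1{T_\pm'}-1\Bigr)(W'-\beta G)+\beta\PV\int\Bigl(\frac1{T_\pm[x,z]}-1\Bigr)\frac{d\mu_L(z)}{x-z},
\]
where the first term is absent for $s\le\eta$. We claim that, with a constant independent of $\gamma$,
\begin{equation}\label{R}
|R_\pm|\lesssim\gamma Ne/\rho .
\end{equation}

We have $|e'|\lesssim\gamma e/\rho$ and $|e''|\lesssim\gamma e/\rho^2$. For $s\ge\eta$ we also have $|W'-\beta G|\lesssim N$, which settles the first term. In the integral, consider first $|z-x|\le\rho(x)/10$. If this interval contains $w$, the integrand vanishes on it. Otherwise the density of $\mu_L/N$ is bounded and $\frac12$-H\"older on it, and the bounds on $e',e''$ give Eq.~\eqref{R} for this part. For the remaining $z$, use
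\[
|e(z)-e(x)|\lesssim\gamma e(x)\Bigl[\sqrt{\rho(z)/\rho(x)}+\sqrt{\rho(x)/\rho(z)}\Bigr].
\]
Since $z-w\lesssim\rho(z)\lesssim\rho(x)+|z-x|$, the integral of the bracket against $(x-z)^{-2}d\mu_L(z)$ over this range is $O(N/\rho(x))$. This proves Eq.~\eqref{R}.

\emph{Step 3: ordering.} Let $x$ lie in the interval of $Q$ and $T_\pm x$ in that of $\widetilde Q$. We claim that, with $c>0$ independent of $\gamma$,
\begin{equation}\label{gain}
\pm\bigl[\widetilde W'(T_\pm x)-W'(x)\bigr]\ge cNe/\rho .
\end{equation}
For $s\ge\eta$, replace both derivatives by $W_0'$. The error is $O(Ks^{-1-\gamma})=O(Ne/(C_1\rho))$, so Eq.~\eqref{conv} proves the claim if $C_1$ is large.

For $s\le\eta$ we have $e\ge\log^3N/N$. Consider the indices $L<j\le N\mu(b-4\delta_0,\infty)$. Rigidity gives $|\lambda_j-\widetilde\lambda_j|\le e/2$, so each of them contributes at least
\[
\frac{\beta e}{2(x-\lambda_j)(T_\pm x-\widetilde\lambda_j)}>0
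\]
to the left side of Eq.~\eqref{gain}. For at least $cN\eta$ of them, both factors in the denominator are $O(\eta)$. Their total is thus $\gtrsim Ne/\eta$. The rest of $W'$ comes from $V$ and the more distant levels. By rigidity it is within $O(\log^2N)$ of its mean-field value, which is common to the two ensembles and has derivative $O(N)$. It contributes $O(Ne+\log^2N)=o(Ne/\eta)$, and Eq.~\eqref{gain} follows.

Now fix $\gamma$ so small that the bound \eqref{R} is less than the right side of Eq.~\eqref{gain}. The endpoints are correctly ordered because $|\lambda_{L+1}-\widetilde\lambda_{L+1}|\le e(w)/2$. Therefore
\begin{equation}\label{order}
Q_-\preceq\widetilde Q\preceq Q_+ .
\end{equation}

\emph{Step 4: the barriers are close to $Q$.} We have $|R_\pm|\le N^{o(1)}$ and $W''\gtrsim N$. Hence $Q_\pm$ lie, in the order $\preceq$, between the two translates of $Q$ by $\mp N^{-9/10}$. Let $X_L$ be the counting measure of the $L$ levels minus $\mu_L$. Upper and lower bounds on a counting function are monotone events. By Lemma~\ref{sand}, the event
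\[
\sup_x|X_L((x,\infty))|\le CN^{1/10}
\]
thus has probability $1-O(N^{-50})$ under $Q$, under $Q_\pm$, and under the pullback of $Q_\pm$ by $T_\pm$.

By Eq.~\eqref{bar}, the density of this pullback with respect to $Q$ is proportional to
\[
\exp\Bigl[\theta\iint\log T_\pm[x,z]\,dX_L\,dX_L+(1-\theta)X_L(\log T_\pm')\Bigr].
\]
On the event above, integration by parts bounds the exponent by $CN^{1/5}\|e\|_{C^3}\le N^{-1/2}$. So $Q_\pm$ is within $O(N^{-1/2})$ in total variation of the image of $Q$ under $T_\pm$.

The gas $Q$ is edge-regular on $[b-\delta_0/2,b+\delta_0/2]$, where $\|e\|_{C^2}\lesssim K/N$. Lemma~\ref{move}(ii) gives $\dist_k(Q,Q_\pm)\lesssim K\varepsilon$. By Lemma~\ref{sand} and Eq.~\eqref{order},
\[
\dist_k(Q,\widetilde Q)\le\dist_k(Q,Q_-)+\dist_k(Q_-,Q_+)\lesssim K\varepsilon,
\]
which is Eq.~\eqref{goal}.

\emph{Step 5: averaging.} Averaging Eq.~\eqref{goal} over independent exterior configurations proves the first assertion. Under (B) it remains to show that $K$ has bounded mean on the good configurations. Since Eq.~\eqref{rigid} has conditional probability at least $1/2$ for each of them, we may work on that event.

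Let $H(t)=\int_{w-t}^wF\,dz$. The integral in Eq.~\eqref{field} equals $2\int_0^\infty H(t)(s+t)^{-3}dt$, whence
\begin{equation}\label{K}
K\lesssim1+\int_0^\infty\bigl(|H(t)|+|\widetilde H(t)|\bigr)(t+\eta)^{\gamma-2}dt .
\end{equation}
Here $H(t)=X(f)$, where $f'$ is the indicator of $[w-t,w]$. Mollifying $f$ at scale $N^{-1/100}$ changes $X(f)$ by $O(N^{-1/100}\log^2N)$. Equations \eqref{mom}--\eqref{mean} then give
\[
\E|H(t)|\lesssim\min\bigl\{t\sqrt{\log(2+1/t)},\,1\bigr\}+N^{-1/200}.
\]
Since $0<\gamma<1$ and $1/\eta$ is a power of $\log N$, the right side of Eq.~\eqref{K} has bounded mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Any edge function $g$ as in (A) is realized near $b$ by a potential of class (B). To see this, choose $b_-<b$ and a smooth positive $h$ on $\mathbb R$, constant near infinity, with $h\sqrt{x-b_-}=g$ near $b$ and $\int_{b_-}^bh\omega=\pi$. Define $\mu$ and $\varphi$ by the formulas in (B), and set $V=2u+\varphi$. This potential has equilibrium measure $\mu$, and it is smooth by Eq.~\eqref{Vh}. The construction can be made uniform in the data of (A).

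Let $\Gamma_N$ be the law of the top $k$ unfolded Gaussian levels at size $N$. Construct a potential $\widetilde V$ of class (B) whose edge function near $b=2$ is half the Gaussian one. Proposition~\ref{P2}, with $\delta$ reduced, compares the Gaussian ensemble of size $N$ with the $\widetilde V$-ensemble of size $2N$. Their unfoldings agree near the edge. Proposition~\ref{P1} compares the latter ensemble with the Gaussian one of size $2N$. Thus $\Gamma_N$ and $\Gamma_{2N}$ are within $O(\varepsilon)$.

Repeat this at the sizes $2^jN$, keeping $k$ fixed. The errors sum to
\[
C\sum_{j\ge0}\Bigl[\frac{k+\log^2(2^jN)}{2^jN}\Bigr]^{1/3}\lesssim\varepsilon .
\]
So $\Gamma_{2^jN}$ converges in total variation, and by Ref.~\cite{RRV} the limit is the law of $(a_i)_{i\le k}$. This proves the Gaussian case, and Proposition~\ref{P1} extends it to (B). Under (A), use Proposition~\ref{P2} to compare $V$ with a potential of class (B) that has the same edge function and the same $N$.
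\end{proof}

\section{Where the Airy law ends}

We prove Theorem~\ref{T2} by testing with linear statistics. For points $s_i$ and $f\in C_c^\infty(0,\infty)$, put
\[
S_n(f)=\sum_if(-s_i/n^{2/3})-\frac n\pi\int f(y)\sqrt y\,dy .
\]
Take first the unfolded Gaussian levels, with $n/N\to\alpha$ small. By Sec.~\ref{one}, $S_n(f)$ is asymptotically normal. For Gaussian confinement and a test function vanishing at both edges, $m$ is $-\kappa/2$ times the $\nu$-average \cite{Joh}. The limiting mean is therefore $O(\alpha^{1/3})$. It has exactly this order if $\beta\ne2$, $f\ge0$ and $f\not\equiv0$. As $\alpha\to0$, the limiting variance \eqref{var} tends to
\[
\sigma_\infty^2(f)=\frac1{\beta\pi^2}\iint f'(y)f'(z)\log\Bigl|\frac{\sqrt y+\sqrt z}{\sqrt y-\sqrt z}\Bigr|\,dy\,dz,
\]
which is positive for $f\not\equiv0$.

If $f$ is supported in $(0,y_0)$, then by Lemma~\ref{rig} only the first $2ny_0^{3/2}/(3\pi)$ points contribute, with probability tending to one. Apply Theorem~\ref{T1}, letting $n\to\infty$ and then $\alpha\to0$. The same restriction on the contributing points follows for the Airy process, and
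\begin{equation}\label{clt}
S_n(f)\Longrightarrow\mathcal N(0,\sigma_\infty^2(f))\qquad\text{for }s_i=a_i .
\end{equation}

\emph{Part (c).} Take $n=\lfloor\alpha N\rfloor$ and a nonzero $f\ge0$ supported in $(0,1)$. The probability that $S_n(f)>0$ tends to $1/2$ for the Airy points. For the Gaussian levels, its limit differs from $1/2$ by at least $c\alpha^{1/3}$.

\emph{Part (a).} Sufficiency is contained in Theorem~\ref{T1}. Suppose that $d_N(k)\to0$ along a subsequence with $k\ge\alpha N$. Take $n=N$, and regard $v$ as a function of $y=-\lim U(x)/N^{2/3}$. The two limiting variances must agree for all $f\in C_c^\infty(0,y_0)$, with $y_0$ small. By polarization, the difference of the kernels,
\[
\log\Bigl|\frac{v(y)+v(z)}{v(y)-v(z)}\Bigr|-\log\Bigl|\frac{\sqrt y+\sqrt z}{\sqrt y-\sqrt z}\Bigr|,
\]
has the form $a(y)+a(z)$. For each $y$ it tends to zero as $z\to0$, so it vanishes identically. Hence $v$ is proportional to $\sqrt y$. For the limiting equilibrium measure this says that, just to the left of $b$,
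\[
\mu(x,\infty)=c\Bigl(\frac{b-x}{x-b_-}\Bigr)^{3/2}.
\]
The limiting $h=\frac12\int V'[x,y]\,d\nu(y)$ is analytic, so this identity extends to all of $(b_-,b)$. That is impossible, since its right side is unbounded.

\emph{Part (b).} By monotonicity in $k$ it suffices to consider $k=O(N^{2/5})$, for which $d_N(k)\to0$. The linearly scaled levels are obtained from the unfolded ones by a map
\[
\Lambda_N(s)=N^{2/3}\Lambda(s/N^{2/3}),\qquad\Lambda(t)=t+c_2t^2+O(t^3),\qquad c_2=-\frac{N^{2/3}U''(b)}{2U'(b)^2},
\]
where $\Lambda$ is smooth near zero, uniformly in $N$. Thus $d_N^{\rm lin}(k)\to0$ exactly when $\Lambda_N$ changes the law of $(a_i)_{i\le k}$ by $o(1)$ in total variation.

If $k=o(N^{2/5})$, choose $n$ with $k=o(n)$ and $n=o(N^{2/5})$. By Theorem~\ref{T1} we may replace the Airy points by unfolded Gaussian levels of size $n$. In the original coordinate of that ensemble, $\Lambda_N$ is the identity up to $O((n/N)^{2/3})$ in $C^2(J)$. By Lemma~\ref{move}(ii), the law changes by $O(n^{5/3}N^{-2/3})+o(1)=o(1)$.

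Suppose instead that $k\ge n=\lfloor cN^{2/5}\rfloor$ along a subsequence, with $c_2$ bounded away from zero. Take a nonzero $f\ge0$ supported in $(0,1)$. By Taylor's formula and Eq.~\eqref{clt}, the map $\Lambda_N$ shifts $S_n(f)$ by
\[
-\frac{c_2c^{5/3}}\pi\int y^{5/2}f'(y)\,dy+o(1)=\frac{5c_2c^{5/3}}{2\pi}\int y^{3/2}f(y)\,dy+o(1)
\]
in probability. This shift stays away from zero, so Eq.~\eqref{clt} shows that $d_N^{\rm lin}(k)\not\to0$. \qed

\section{Concluding remarks}

For quartic, sextic and all other confining polynomial potentials, and for every $\beta>0$, the Airy law describes the full joint distribution of the top $k$ unfolded levels precisely when they form a vanishing fraction of the spectrum. Up to a logarithmic factor in $k$, the same description holds for H\"older potentials with a regular edge in the sense of (A).

We have not determined whether some logarithmic loss is necessary under (A). Nor do we claim that the rate is optimal for bounded $k$ or for $\beta=2$. The obstruction in Theorem~\ref{T2}(c) comes from the mean, so a shift of the edge by $O(1/N)$, of the kind used for classical ensembles in Ref.~\cite{FT}, may improve the exponent.

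\end{document}
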